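# CLASSES WITH A COMMON MINIMIZING FUNCTION, AND THE UNIVERSALITY OF BIVARIATE DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Brunk, Ewing and Utz [4] minimize integrals in two classes: the class $M$ of functions nondecreasing in each variable, and the subclass $M^*$ with nonnegative mixed second differences. In $M$ they find that one function minimizes all the integrals generated by convex functions, and they represent it as a max-min of means. In $M^*$ they obtain existence and uniqueness but no representation. We determine all classes which have the first of these properties, and we show why the representation does not extend to $M^*$. Our measures are carried by finite sets, called *designs*.

The example which opens [4] calls for $M^*$. At each point $t$ of a design in the plane, $\mu(t)$ insects receive two poisons at dilutions $t^1,t^2$, and a fraction $\alpha(t)$ survive. The maximum likelihood estimate $\Theta$ is a bivariate distribution function which maximizes
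$$L[\theta]=\sum_t\mu(t)\,\{\alpha(t)\log\theta(t)+(1-\alpha(t))\log(1-\theta(t))\}.\tag{1.1}$$
This is now called the bivariate current status problem [11, 13].

It differs from the problem in $M$ already for three points on a descending line. There the only restriction, besides $0\le\theta\le1$, is $\theta_1-\theta_2+\theta_3\le1$. With one survivor, one death and two survivors at the respective points, (1.1) gives $(\frac12,\frac12,1)$, whereas least squares gives $(\frac35,\frac25,\frac45)$.

Our results are the following.

(a) A class of real functions on a design has, for all weights and data, one minimizer common to all the integrals if and only if it is defined by an order and by bounds. No convexity or closure is assumed. For vector-valued functions only equations are possible. Thus this property has no extension to responses with three or more categories, apart from pooling and fixing values (§3).

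(b) On suitably constructed designs, the problem in $M^*$ contains least squares over every rational polyhedral cone, and every bounded system of linear equations in nonnegative unknowns with rational coefficients. Locally in the observed counts, it also contains the likelihood problem of every finite mixture with known rational components (§4).

(c) The values which the maximizer of (1.1) can take at a design point, for integer counts, are exactly the *totally real algebraic numbers* in $[0,1]$. Consequently no formula built from arithmetic operations, radicals, maxima and minima represents it on all designs (§5).

Statements (b) and (c) concern the totality of designs. They do not describe a typical large sample.

That order restrictions suffice in (a) is classical [3, 4]. Jordan, Mühlemann and Ziegel [16] extend this fact and show that it fails for unimodal functions. Banerjee, Guo and Wang [1] prove a converse which characterizes the integrands. Kruglyak and Setterqvist [17] characterize convex sets with a common minimizer for a different family, the convex functions of $\theta-\alpha$. For a recent vector-valued substitute for monotone regression see [2].

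The models for (b) are the reductions of linear programming to two-commodity flow [9, 15] and to three-way transportation problems [7]. That bivariate estimates need not be unique off the design is known [12]. Necessity in (c) comes from Varchenko's theorem on real critical points [19], whose relevance to likelihood appears in [5]. We have not found the converse in (a), the theorems in (b), or sufficiency in (c) in the literature.

**2. Formulation and preliminary lemmas.** Let $Z$ be a design of $N$ points with weights $\mu(t)>0$, and let $\Omega\subset R^m$ be open and convex. Call $T$ *admissible* if it is of class $C^2$ on $\Omega$ with positive definite Hessian. For $\alpha,\theta$ in $\mathscr D=\Omega^Z$ put
$$F(u,v)=T(u)-T(v)-(u-v)\cdot\nabla T(v),\qquad J_T[\theta]=\sum_t\mu(t)F[\alpha(t),\theta(t)].\tag{2.1}$$
The choice $T(z)=|z|^2$ gives the squared distance for the inner product $\langle u,v\rangle=\sum\mu(t)\,u(t)\cdot v(t)$.

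For a real function $\theta$ on the plane and a rectangle $R=[x,x']\times[y,y']$ write
$$\theta[R]=\theta(x',y')-\theta(x',y)-\theta(x,y')+\theta(x,y).$$
The class $M^*$ consists of the functions which are nondecreasing in each variable and satisfy $\theta[R]\ge0$ for all $R$. For such functions $\theta[R]$ increases with $R$. Let $M_1^*$ consist of the members of $M^*$ with values in $[0,1]$. Our constructions apply in more than two variables by placing the design in a coordinate plane.

LEMMA 2.1. *The restrictions of members of $M_1^*$ to a design $Z$ form a polytope with vertices in $\{0,1\}^Z$. Each is the restriction of a distribution function which is constant near every point of $Z$.*

*Proof.* Draw the horizontal and vertical lines through $Z$. Add a first row and a first column, on which $\theta$ is replaced by $0$. The second differences over the cells of this grid are nonnegative and have sum at most $1$. Put these masses at the centers of the cells, and the remaining mass above and to the right of the grid. The resulting distribution function agrees with $\theta$ on $Z$.

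It is a convex combination of distribution functions of point masses. These belong to $M_1^*$ and take only the values $0,1$. ∎

The next lemma is the basis of §§4 and 5. It uses closed paths with alternately horizontal and vertical sides, a device which goes back at least to Diliberto and Straus [8]. For $j=1,\dots,d$ let $S_j$ be the square of side $2$ centered at $P_j=(4j,0)$. For $x\in R^d$, $x\ge0$, put
$$\theta_x(t)=\sum_{j:\,P_j\le t}x_j .$$
Then $\theta_x\in M^*$ and $\theta_x[S_j]=x_j$.

LEMMA 2.2. *Let $C=(c_{ij})$ be an $r\times d$ integer matrix, and let $k_i\ge4\sum_j|c_{ij}|$ be positive even integers. There are disjoint sets $Z_1,\dots,Z_r$ in the plane, with $|Z_i|=2k_i$, and signs $\varepsilon(t)=\pm1$ on their union $Z$, for which the sums*
$$\sigma_i(\theta)=\sum_{t\in Z_i}\varepsilon(t)\theta(t)$$
*and the sets $Z_i$ have the following properties.*

(i) *$Z_i$ is the set of corners of one closed path with alternately horizontal and vertical sides, along which the signs alternate. No two sides, of the same or of different paths, are collinear.*

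(ii) *$\sigma_i(\theta)\le\sum_jc_{ij}\,\theta[S_j]$ for every $\theta\in M^*$.*

(iii) *$\sigma(\theta_x)=Cx$.*

(iv) *There are points $t_i\in Z_i$ of sign $+1$ with $t_1^1<\dots<t_r^1<0$ and $t_1^2>\dots>t_r^2$.*

*Proof.* For each $i$ we form a list of $k_i/2$ signed rectangles $R_1,R_2,\dots$, each having its top above and its bottom below the horizontal axis. For each $j$, use $|c_{ij}|$ of the even places in the list as follows.

- If $c_{ij}>0$, take rectangles of sign $+$ which lie in $S_j$ and have $P_j$ in their interior.
- If $c_{ij}<0$, take rectangles of sign $-$ which contain $S_j$ and lie in the strip $|t^1-4j|<2$.

Fill the other places with rectangles of sign $-$ which lie in $t^1<0$ and have mutually disjoint projections on the horizontal axis. Arrange that no two sides, over all the lists, are collinear. Label the corners of each rectangle so that their signed sum is $\pm\theta[R_l]$, according to its sign. The total
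$$\sum_l\pm\theta[R_l]\tag{2.2}$$
then satisfies (ii) and (iii).

We now splice $R_l$ to $R_{l+1}$, using their top sides if $l$ is odd and their bottom sides if $l$ is even. No side is used twice. Of the two sides in question, one lies wholly to the left of the other, and each has one endpoint of each sign.

If the left side is the lower, the two positive endpoints are the lower left and upper right corners of a rectangle $R'$. Replace them by the other two corners of $R'$, with sign $+$. If the left side is the higher, the two negative endpoints are the upper left and lower right corners of a rectangle $R'$. Replace them by the other two corners, with sign $-$.

In both cases the signed sum changes by $-\theta[R']$. This is nonpositive on $M^*$. It vanishes for $\theta_x$, because $R'$ does not meet the horizontal axis. Hence (ii) and (iii) persist.

Regard each point as an edge joining its horizontal line to its vertical line. Each line carries one edge of each sign, before and after a splice. A splice exchanges the ends of two edges in different cycles, and so unites these cycles. This proves (i).

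The bottom of $R_1$ is never used, and its lower right corner has sign $+$. Take this corner as $t_i$. The first rectangles of the $r$ lists can be placed so that (iv) holds. ∎

By (i), $\sigma$ vanishes on functions of the form $a(t^1)+b(t^2)$. The design has $N/2$ abscissas and $N/2$ ordinates. We denote their ranks in increasing order by $\operatorname{rk}t^1$ and $\operatorname{rk}t^2$.

LEMMA 2.3. *Let $a$ and $b$ be defined on these abscissas and ordinates, and increase by at least $\beta>0$ from each to the next. Suppose that $x\ge0$ and that a function $v$ on $Z$ satisfies*
$$\sigma(v)=Cx,\qquad |v(t)-\theta_x(t)-a(t^1)-b(t^2)|\le\beta/(2N).$$
*Then $v$ is the restriction of a function $\theta\in M^*$ with $\theta[S_j]=x_j$ and*
$$\min a+\min b-\beta\le\theta\le\max a+\max b+\beta+\sum x_j .$$

*Proof.* The function $u=v-\theta_x-a-b$ has $\sigma(u)=0$. On each path assign the value $0$ to one line, and go around the path solving $a'(t^1)+b'(t^2)=u(t)$ for one new value at a time. The last equation holds because $\sigma_i(u)=0$.

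We have $|a'|,|b'|\le\sum|u|\le\beta/2$, so $a+a'$ and $b+b'$ are nondecreasing. Extend them to nondecreasing functions on the line with the same ranges, and add them to $\theta_x$. ∎

**3. Classes with a common minimizing function.** Let $\mathscr C$ be any nonempty subset of $\mathscr D$. We say that $\mathscr C$ *has common minimizers* if, for all positive weights $\mu$ and all $\alpha\in\mathscr D$, some $\Theta\in\mathscr C$ minimizes $J_T$ in $\mathscr C$ for every admissible $T$.

THEOREM 3.1. CHARACTERIZATION THEOREM. *If $m=1$, then $\mathscr C$ has common minimizers if and only if it is the subset of $\mathscr D$ defined by a family of conditions of the forms*
$$\theta(s)\le\theta(t),\qquad\theta(t)\le c,\qquad\theta(t)\ge c.\tag{3.1}$$
*If $m\ge2$, the same is true with (3.1) replaced by*
$$\theta(s)=\theta(t),\qquad\theta(t)=c.\tag{3.2}$$

The main step is the following.

LEMMA 3.1. *A class which has common minimizers is convex and relatively closed in $\mathscr D$.*

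*Proof.* Fix weights for which different subsets of $Z$ have different measures, for instance distinct powers of $2$. Let $\overline{\mathscr C}$ be the closure of $\mathscr C$ in $(R^m)^Z$.

*Nearest points are unique.* Let $\theta$ be a point of $\overline{\mathscr C}$ nearest to $\alpha\in\mathscr D$. For $0<s<1$ the point $\alpha+s(\theta-\alpha)$ lies in $\mathscr D$ and has $\theta$ as its only nearest point in $\overline{\mathscr C}$. Its common minimizer must therefore be $\theta$. Thus $\theta\in\mathscr C$, and on letting $s\to0$ we see that $\theta$ is a common minimizer for $\alpha$. In particular $\mathscr C$ is relatively closed.

If $\theta'$ is another nearest point, then
$$\sum_t\mu(t)\{T(\theta(t))+(\alpha(t)-\theta(t))\cdot\nabla T(\theta(t))\}\tag{3.3}$$
is unchanged when $\theta$ is replaced by $\theta'$. This holds for admissible $T$. By linearity it holds for every smooth $T$ of compact support, since a small multiple of such a function can be added to $|z|^2$.

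Take $T$ equal to $1$ near a value $c$, and equal to $0$ near all other values of $\theta$ and $\theta'$. Then $\mu\{\theta=c\}=\mu\{\theta'=c\}$, so these two sets coincide. Hence $\theta=\theta'$. Denote the nearest point by $\pi(\alpha)$. Uniqueness and compactness show that $\pi$ is continuous on $\mathscr D$.

*The map $\pi$ is locally Lipschitz.* We use a result of Federer [10, Theorem 4.8(6)]. Let $\theta$ belong to a closed set, and let $\tau$ be the supremum of those $s$ for which $\theta$ is the unique nearest point to $\theta+s\nu$. If $0<\tau<\infty$, then $\theta+\tau\nu$ is not interior to the set of points having a unique nearest point.

It follows that $\pi$ is constant on the ray from $\pi(\alpha)$ through $\alpha$ for as long as the ray remains in $\mathscr D$. Near any given point there is accordingly a $\kappa>0$ with
$$\pi\big(\alpha+\kappa(\alpha-\pi(\alpha))\big)=\pi(\alpha).$$
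Every nearest point map satisfies $\langle u-u',\pi(u)-\pi(u')\rangle\ge0$. Applied to two such displaced points, this gives
$$\kappa\|\pi(\alpha)-\pi(\alpha')\|\le(1+\kappa)\|\alpha-\alpha'\|.$$

*Its derivative is a projection.* For admissible $T$, the supremum of (3.3) over $\theta\in\mathscr C$ is a convex function of $\alpha$. It has the continuous subgradient $\nabla T(\pi(\alpha))$, which is therefore its gradient.

Let $\pi$ have a derivative $P$ at $\alpha$, put $\Theta=\pi(\alpha)$, and let $H$ be pointwise multiplication by $\nabla^2T(\Theta(t))$. Then $HP$ is a second derivative and so is self-adjoint. The case $T=|z|^2$ shows that $P$ is self-adjoint, whence $HP=PH$.

By linearity this remains true when arbitrary symmetric matrices are assigned to the distinct values of $\Theta$. Consequently $P$ acts separately on each level set $B$ of $\Theta$, and its $m\times m$ entries are scalar matrices.

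The derivative of a Lipschitz map vanishes at almost all of its zeros. We may therefore suppose that each of the finitely many maps
$$\alpha\mapsto\pi(\alpha)(s)-\pi(\alpha)(t),\qquad\alpha\mapsto\sum_{t\in B}\mu(t)\{\alpha(t)-\pi(\alpha)(t)\}\tag{3.4}$$
has derivative zero at our point if it vanishes there. The first family shows that the rows of $P$ within a level set $B$ are equal. Since $P$ is self-adjoint, it acts on $B$ as a number $\lambda_B$ times the operation of taking the $\mu$-mean over $B$.

Now $P(\alpha-\Theta)=0$, because $\pi$ is constant on the segment from $\Theta$ to $\alpha$. Hence either $\lambda_B=0$ or $\alpha-\Theta$ has mean zero on $B$. In the latter case the second family in (3.4) gives $\lambda_B=1$.

Thus $\|P\|\le1$ almost everywhere, and $\pi$ does not increase distances in the convex set $\mathscr D$. As in [18], a map with this property which fixes two points fixes the segment between them. Since $\mathscr C$ is the set of fixed points of $\pi$, it is convex. ∎

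*Proof of Theorem 3.1.* Suppose that $\mathscr C$ has common minimizers. By Lemma 3.1 it is convex. Let $\mathscr N(\theta)$ be its cone of outer normals at $\theta\in\mathscr C$.

If $\nu\in\mathscr N(\theta)$ and $s>0$ is small, then $\theta$ is the nearest point to $\theta+s\nu\in\mathscr D$, and so minimizes the corresponding $J_T$. The gradient of $F(u,v)$ in $v$ is $-\nabla^2T(v)(u-v)$. Therefore
$$\nabla^2T(\theta)\,\mathscr N(\theta)\subset\mathscr N(\theta),\tag{3.5}$$
the multiplication being pointwise.

Divide $Z$ into *blocks*, two points being in the same block if every member of $\mathscr C$ takes equal values at them. Let $\mathscr A$ be the affine hull of $\mathscr C$, with direction space $V$. Choose $\theta$ in the relative interior of $\mathscr C$ with different values on different blocks. Here $\mathscr N(\theta)=V^\perp$, so by (3.5) $V$ is invariant under $\nabla^2T(\theta)$.

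For $m=1$ take one $T$ whose second derivative is one-to-one. For $m\ge2$ use, by linearity, arbitrary symmetric matrices on the separate blocks. In either case $V$ is a direct sum over the blocks, and each summand consists of zero alone or of all constants. Thus $\mathscr A$ is defined by equations (3.2).

Let $m\ge2$ and $\theta\in\mathscr C$. By (3.5) for quadratic $T$, and a passage to the limit, $\mathscr N(\theta)$ is invariant under each matrix $uu^{\mathsf T}$. Take unit vectors $u_0,u_1,u_2,u_3=-u_0$ in a plane, at successive angles of $60^\circ$. The product of the four corresponding matrices is $-\frac18u_0u_0^{\mathsf T}$. Summing as $u_0$ runs over an orthonormal basis, we find $-\mathscr N(\theta)\subset\mathscr N(\theta)$.

Hence every point of $\mathscr C$ is relatively interior. Being open and closed in the convex set $\mathscr A\cap\mathscr D$, the class $\mathscr C$ equals it.

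Let $m=1$. Use the values $\theta_i$ on the blocks which are not fixed as coordinates in $\mathscr A$, and suppose that $\alpha\in\mathscr A\cap\mathscr D$ is not in $\mathscr C$. The open segments from $\alpha$ to interior points of $\mathscr C$ cover a nonempty relatively open part of the boundary of $\mathscr C$.

At almost every boundary point the supporting hyperplane is unique. Moreover a hyperplane which does not support $\mathscr C$ meets the boundary in a set of surface measure zero. We can therefore choose $\theta$ in this part of the boundary so that it has a unique supporting hyperplane and lies on no other hyperplane $\theta_i=\theta_j$.

By (3.5) the normal at $\theta$ is an eigenvector of the diagonal matrix with entries $T''(\theta_i)$. If it has one nonzero coordinate, the supporting hyperplane has the form $\theta_i=c$. If it has nonzero coordinates $i\ne j$, then $\theta_i=\theta_j$ at our point, since $T''$ is one-to-one, and this is the equation of the supporting hyperplane. In both cases $\alpha$ violates a condition (3.1) which holds on $\mathscr C$. This proves necessity.

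For sufficiency let $\Theta$ be the point nearest to $\alpha$ in the polyhedron defined by the conditions. It lies in $\mathscr D$. Under (3.2) its values are means of $\alpha$ or prescribed constants. Under (3.1), take a compact interval in $\Omega$ containing the values of $\alpha$ and of one member of $\mathscr C$. Truncation to this interval preserves the conditions and does not increase the distance from $\alpha$. Now (2.1) gives
$$J_T[\theta]-J_T[\Theta]=\sum\mu F(\Theta,\theta)-\langle\alpha-\Theta,\nabla T(\theta)-\nabla T(\Theta)\rangle .$$
The vector $\alpha-\Theta$ is a sum of outer normals to conditions active at $\Theta$. For $\theta\in\mathscr C$, each such normal has nonpositive inner product with $\nabla T(\theta)-\nabla T(\Theta)$. Hence the right side is nonnegative. ∎

Unequal weights are needed in Lemma 3.1. With equal weights the nonconvex class $\max(\theta_1,\theta_2)\ge0$ has a common minimizer for every $\alpha$.

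For $m=1$, the argument after the lemma used only one system of weights and two functions $T$. We have therefore also proved the following.

THEOREM 3.2. *Let $m=1$, let $\mathscr C$ be convex and relatively closed in $\mathscr D$, and fix $\mu$. Let $T$ be admissible with $T''$ one-to-one, for example $T(z)=z\log z$ on positive $z$. If for every $\alpha\in\mathscr D$ the least squares minimizer in $\mathscr C$, when it exists, also minimizes $J_T$, then $\mathscr C$ is defined by conditions (3.1).*

Take $\Omega=(0,1)$. The only nontrivial conditions (3.1) valid on $M^*$ are $\theta(s)\le\theta(t)$ for $s\le t$, as one sees from constants and rescaled indicators of quadrants. Thus $M^*$ has common minimizers on a design only if it coincides there with $M$. This excludes every design containing the corners of a rectangle or three mutually incomparable points.

**4. Universality theorems.** We begin with least squares. Every rational polyhedral cone has the form $\{Bx:x\ge0\}$ for an integer matrix $B$. Projection on a cone is positively homogeneous, so it is determined by its values on the unit ball.

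THEOREM 4.1. UNIVERSALITY THEOREM FOR LEAST SQUARES. *Let $B$ be an $r\times d$ integer matrix, and let $s\ge1$ be an integer with $\sum_j|B_{ij}|\le s$ for all $i$. Let $\Pi$ be the Euclidean projection on $\{Bx:x\ge0\}$. There are a design of $16rs$ points with equal weights, points $t_i$ of it, constants $g_i$, and an affine map $y\mapsto\alpha_y$ with the following property. For $|y|\le1$, the least squares approximation $\Theta$ to $\alpha_y$ in $M^*$ satisfies*
$$\Theta(t_i)=g_i+(\Pi y)_i,\qquad i=1,\dots,r.$$

*Proof.* Apply Lemma 2.2, with all $k_i=k=4s$, to the matrix $C$ consisting of the rows of $B$ followed by those of $-B$. Put $g(t)=\beta(\operatorname{rk}t^1+\operatorname{rk}t^2)$ and
$$\alpha_y=g+\varepsilon(1\pm y_i),\qquad\Theta=g\pm\varepsilon(\Pi y)_i,$$
with the upper sign on $Z_i$ and the lower sign on $Z_{r+i}$.

Choose $x\ge0$ with $Bx=2k\Pi y$. By using linearly independent columns we can keep $x$ bounded for $|y|\le1$. Since $\sigma(\Theta)=Cx$, Lemma 2.3 shows that $\Theta$ extends to a member of $M^*$ if $\beta$ is a sufficiently large constant.

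Let $e=y-\Pi y$. Then $|e|\le1$, $B^{\mathsf T}e\le0$ and $e\cdot\Pi y=0$. The vector $\lambda$ with entries $1+e_i$ followed by $1-e_i$ is nonnegative. For $\theta\in M^*$ and $x'_j=\theta[S_j]$, Lemma 2.2(ii) gives
$$\sum_Z(\alpha_y-\Theta)\theta=\lambda\cdot\sigma(\theta)\le\lambda\cdot Cx'=2e\cdot Bx'\le0 .$$
For $\theta=\Theta$ the left side is $4k\,e\cdot\Pi y=0$. These two relations characterize the least squares approximation. Finally $\varepsilon(t_i)=1$, so we may take $g_i=g(t_i)$. ∎

The next result does not depend on the integrand.

THEOREM 4.2. UNIVERSALITY THEOREM FOR LINEAR PROGRAMS. *Let $B$ be an $r\times d$ integer matrix and $y$ a rational vector. Suppose that $Q=\{x\ge0:Bx=y\}$ is bounded, possibly empty. Let the integer $K\ge1$ bound the numbers $|y_i|$ and the sum $\sum x_j$ on $Q$. There are a design of*
$$N\le8r+16\sum|B_{ij}|$$
*points and rational data $\alpha$ in $(0,1)$ such that, with $\delta=1/(16N^2K)$ and $x_j(\theta)=\theta[S_j]/\delta$,*

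(i) *$\{x(\theta):\theta\in M_1^*,\ \theta=\alpha\text{ on }Z\}=Q$;*

(ii) *for every $\theta\in M^*$ we have $x(\theta)\ge0$ and*
$$\max_i|(Bx(\theta)-y)_i|\le\delta^{-1}\sum_Z|\theta-\alpha| .$$

*Proof.* Use the same matrix $C$, with the least permissible $k_i$. Let $y'$ be $y$ followed by $-y$. Put $\beta=1/(4N)$ and
$$\alpha(t)=\tfrac14+\beta(\operatorname{rk}t^1+\operatorname{rk}t^2)+\frac{\delta\,\varepsilon(t)\,y_i'}{2k_i},\qquad t\in Z_i .$$
Then $\sigma(\alpha)=\delta y'$. For $\theta\in M^*$,
$$\delta\,(Cx(\theta))_i\ge\sigma_i(\theta)\ge\delta y_i'-\sum_Z|\theta-\alpha| .$$
Rows $i$ and $r+i$ together give (ii), and hence one inclusion in (i).

Conversely let $x\in Q$. Apply Lemma 2.3 to $v=\alpha$ and $\delta x$, with $a=\frac14+\beta\operatorname{rk}t^1$ and $b=\beta\operatorname{rk}t^2$. The discrepancy is at most $2\delta K=\beta/(2N)$. We obtain a function $\theta\in M^*$ which equals $\alpha$ on $Z$, has $x(\theta)=x$, and takes values in $[0,1]$. ∎

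When $Q$ is not empty, the functions in (i) are exactly the maximizers of (1.1), and also exactly the least squares approximations in $M_1^*$. Thus every rational polytope is an affine image of a set of maximum likelihood estimates.

The data are written down by sorting and a bounded number of arithmetic operations per point. Large coefficients can first be removed by introducing unknowns for repeated doubling, as in [15]. By (ii), fitting a bivariate distribution at $N$ points to high accuracy is therefore at least as hard as approximately solving a linear system in nonnegative unknowns of size comparable with $N$. Least squares under order restrictions, in contrast, can be done to high accuracy in time almost linear in the number of restrictions [6].

We turn to likelihood. Let $A$ be an $r\times d$ rational matrix with entries in $[0,1]$ and no zero row. For positive counts $w_1,\dots,w_r$, the *mixture problem* is to maximize
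$$\sum_iw_i\log(Ap)_i\tag{4.1}$$
over probability vectors $p$. By strict concavity the fitted vector $\xi(w)=Ap$ is unique, and hence it is continuous in $w$. With $W=\sum w_i$, a maximizing $p$ satisfies
$$\sum_i\frac{w_iA_{ij}}{\xi_i(w)}\le W,\qquad\text{with equality if }p_j>0 .\tag{4.2}$$

THEOREM 4.3. UNIVERSALITY THEOREM FOR LIKELIHOOD. *Fix $w^*$, and suppose that $\gamma\le\xi_i(w^*)\le1-\gamma$ for all $i$, where $1/\gamma$ is a positive integer. There are a design $Z=Z_1\cup\dots\cup Z_r$, points $t_i\in Z_i$, outcomes $\alpha(t)\in\{0,1\}$, and positive rationals $\rho(t)$ with sum $1$ on each $Z_i$, with the following property. For all $w$ in a neighborhood of $w^*$, if $\mu=w_i\rho$ on $Z_i$, then every maximizer $\Theta$ of (1.1) in $M_1^*$ satisfies*
$$\Theta(t_i)=\xi_i(w),\qquad i=1,\dots,r .$$
*The size of $Z$ and a common denominator of $\rho$ are bounded by a polynomial in $r$, $d$, $1/\gamma$ and a common denominator $q_A$ of the entries of $A$.*

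*Proof.* Write $\xi^*=\xi(w^*)=Ap^*$, and number the rows so that $\xi_1^*\le\dots\le\xi_r^*$.

Hoffman's theorem [14] states that the distance from a point to the solution set of a solvable linear system is at most a constant times the violation of the system, the constant depending only on the coefficient matrix. We can therefore choose maximizers $p(w)$ of (4.1) with $p(w^*)=p^*$ and $p(w)\to p^*$ as $w\to w^*$.

*The design.* Put
$$\Lambda=8d/\gamma,\qquad\eta=\gamma/(4\Lambda),\qquad D=d/\eta,$$
$$D'=\sum_j\lfloor Dp_j^*\rfloor,\qquad p_j^0=\lfloor Dp_j^*\rfloor/D',\qquad\xi^0=Ap^0 .$$
Since $D'>D(1-\eta)$, we have $(1-\eta)p_j^0<p_j^*$ whenever $p_j^0>0$. Hence for $w$ near $w^*$,
$$x(w)=\Lambda\{p(w)-(1-\eta)p^0\}\ge0,\qquad\sum_jx_j(w)=\gamma/4,$$
and $p_j(w)>0$ whenever $p_j^0>0$. Also $\xi_i^0\ge\xi_i^*-\eta\ge\gamma/2$.

With $E=2D'q_A$ define the integers
$$c_{ij}=E(A_{ij}-\xi_i^0),\qquad k_i=E\Lambda\xi_i^0 .$$
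The $k_i$ are even, and $k_i\ge4dE\ge4\sum_j|c_{ij}|$. Direct substitution gives
$$k_i+(Cx(w))_i=E\Lambda\,\xi_i(w).\tag{4.3}$$

Take the design of Lemma 2.2, with $\alpha=1$ at the positive points and $\alpha=0$ at the negative points. Let $q_\theta(t)$ be $\theta(t)$ at the former and $1-\theta(t)$ at the latter. Then
$$L[\theta]=\sum_Z\mu\log q_\theta,\qquad\sum_{Z_i}q_\theta=k_i+\sigma_i(\theta).\tag{4.4}$$

*The weights.* Let $\delta=\gamma/(4N)$ and $\beta=\delta/N$. Put $b=\delta\operatorname{rk}t^2$, so that $\delta\le b\le\gamma/8$, and put
$$a(t_i^1)=\xi_i^*-b(t_i^2).$$
By Lemma 2.2(iv) these values of $a$ exceed $\delta$ and increase with $i$ by at least $\delta$ at each step. We can therefore extend $a$ to all the abscissas so that it is positive, increases by at least $\beta$ at each step, and does not exceed $1-\gamma+\delta$.

The function $u=\theta_{x(w^*)}+a+b$ satisfies $\delta\le u\le1-\gamma/2$ on $Z$, and $u(t_i)=\xi_i^*$. By (4.3) and (4.4), the numbers $q_u(t)/(E\Lambda\xi_i^*)$ have sum $1$ on $Z_i$, and the one at $t_i$ equals $1/(E\Lambda)$.

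Let $G=4NE\Lambda/\beta$, which is an integer multiple of $E\Lambda$. Round these numbers up or down to multiples of $1/G$, preserving the sums and leaving exact multiples unchanged. Call the result $\rho$. Then
$$\rho(t_i)=1/(E\Lambda),\qquad|E\Lambda\xi_i^*\rho-q_u|\le\beta/(4N)\quad\text{on }Z_i .$$
In particular $\rho>0$. The numbers $N\le2rE\Lambda$ and $G$ have the stated polynomial bounds.

*The maximizer.* For $w$ near $w^*$ define $\Theta$ on $Z$ by
$$q_\Theta=E\Lambda\,\xi_i(w)\,\rho\quad\text{on }Z_i .$$
Then $\Theta(t_i)=\xi_i(w)$, and (4.3) and (4.4) give $\sigma(\Theta)=Cx(w)$. For $w$ close enough to $w^*$ we also have $|\Theta-\theta_{x(w)}-a-b|\le\beta/(2N)$. By Lemma 2.3, $\Theta$ extends to a member of $M_1^*$.

Put $g_i=w_i/\xi_i(w)$. The equalities in (4.2) give $g\cdot\xi^0=W$, and the inequalities then give $C^{\mathsf T}g\le0$. For any $\theta\in M_1^*$, Lemma 2.2(ii) yields $g\cdot\sigma(\theta)\le0$. Hence
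$$\sum_Z\mu\,\frac{q_\theta}{q_\Theta}=\frac1{E\Lambda}\sum_ig_i\{k_i+\sigma_i(\theta)\}\le g\cdot\xi^0=W=\sum_Z\mu .$$
Since $\log z\le z-1$, with equality only at $z=1$, it follows that $L[\theta]\le L[\Theta]$, with equality only if $\theta=\Theta$ on $Z$. ∎

Censored data in any number of dimensions lead to (4.1) with a matrix of zeros and ones, whose $d$ columns correspond to the cells cut out by the $W$ observations. By (4.2), the theorem applies to $A/2$ with $\gamma=1/(2W)$. Thus the fitted probabilities of any such problem, halved, occur in a two-poison experiment whose number of insects is polynomial in $W$ and $d$. The design depends on $w^*$, and we do not assert that one design serves for all $w$.

**5. The values of the estimate.** An algebraic number is *totally real* if all roots of its minimal polynomial over the rationals are real. By an *experiment* we mean a design with integer numbers of survivors and deaths, and at least one insect, at each point. The estimate exists by Lemma 2.1, and it is unique on the design by strict concavity. In the class $M$ its values would be means of the data, and so rational.

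THEOREM 5.1. *A number $\xi\in[0,1]$ is the value, at a design point, of the maximizer of (1.1) in $M_1^*$ for some experiment if and only if $\xi$ is a totally real algebraic number.*

*Proof of necessity.* This is the argument of [19]. Write $L=\sum e_l\log\ell_l$, where the $e_l$ are positive integers and each $\ell_l(\theta)$ is one of the functions $\theta(t)$, $1-\theta(t)$. Every design point occurs, and every $\ell_l(\Theta)$ is positive.

Let $\mathscr A$ be the affine hull of the smallest face of the polytope of Lemma 2.1 which contains $\Theta$, and let $V$ be its direction space. Both are defined over the rationals. If $\ell_l'$ denotes the linear part of $\ell_l$, then
$$\sum_le_l\,\frac{\ell_l'(v)}{\ell_l(\Theta)}=0,\qquad v\in V.\tag{5.1}$$

Let $\tau$ be an automorphism of the field of complex numbers. Then $\tau\Theta$ lies in the complexification of $\mathscr A$. It satisfies (5.1) for rational $v\in V$, and hence for all $v\in V$. Take $v=\operatorname{Im}\tau\Theta$. The imaginary part of the equation is
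$$-\sum_le_l\,\frac{(\operatorname{Im}\ell_l(\tau\Theta))^2}{|\ell_l(\tau\Theta)|^2}=0 .$$
Thus $\tau\Theta(t)$ is real for every $\tau$. A transcendental number, or an algebraic number with a nonreal conjugate, is sent to a nonreal number by some $\tau$. Hence $\Theta(t)$ is totally real.

*Proof of sufficiency.* The values $0$ and $1$ occur with a single insect. Let $0<\xi<1$, and let its monic minimal polynomial $f$ have $n$ roots, all real. They are simple and nonzero.

Choose rationals $u_0<\dots<u_n$, one of them $0$, with exactly one root between each two consecutive ones. Then
$$\frac{f(z)}{\prod_l(z-u_l)}=\sum_l\frac{w_l}{z-u_l},\qquad w_l=\frac{f(u_l)}{\prod_{h\ne l}(u_l-u_h)} .\tag{5.2}$$
The numerator and denominator of $w_l$ both have sign $(-1)^{n-l}$, so the $w_l$ are positive rationals.

Choose rationals $0<z_1<\xi<z_2<1$ such that $[z_1,z_2]$ contains no $u_l$. Put $A_{lj}=\kappa_l|z_j-u_l|$ for $j=1,2$. Here the $\kappa_l$ are positive rationals which make all entries less than $1$, and $\kappa_l=1$ in the row with $u_l=0$.

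For $z=p_1z_1+p_2z_2$, the function (4.1) is a constant plus $\sum w_l\log|z-u_l|$. This is strictly concave on $[z_1,z_2]$, and by (5.2) its derivative vanishes at $\xi$. The fitted value in the row with $u_l=0$ is therefore $\xi$.

Theorem 4.3 now provides a design with rational weights on which the estimate takes the value $\xi$. Multiplying the weights by a common denominator gives an experiment. ∎

Thus $\cos(2\pi/7)$ occurs as an estimated probability of survival, while $2^{-1/3}$ never does.

COROLLARY 5.1. *There is an experiment whose estimate cannot be obtained from the counts by finitely many rational operations, extractions of roots, maxima and minima.*

*Proof.* The polynomial $z^5-5z^3+4z-1$ has alternating signs at $-2,-\frac32,0,\frac12,1,3$. Its five roots are therefore real, and one of them lies in $(0,\frac12)$.

Modulo $5$ it is $z^5-z-1$, which is irreducible. Modulo $11$ its only roots are the simple roots $5$ and $8$, so the remaining cubic factor is irreducible. Its Galois group is thus transitive of degree five and contains a $3$-cycle. Such a group contains $A_5$ and is not solvable.

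Maxima and minima only select among numbers already obtained, so no expression of the stated kind equals this root. Apply Theorem 5.1. ∎

The coincidences among the dilutions in our designs are not essential.

COROLLARY 5.2. *Suppose that each insect receives its own pair of dilutions, drawn independently from an everywhere positive density, and that the true probability of survival always lies in $(0,1)$. For each totally real $\xi\in(0,1)$ there is a sample size for which, with positive probability, the estimate takes exactly the value $\xi$ at an observed point.*

*Proof.* Take the experiment of Theorem 5.1. By Lemma 2.1 we may choose its estimate $\Theta$ constant near each design point.

Move each survivor slightly downward and to the left, and each dead insect slightly upward and to the right. The likelihood of no distribution function is increased, and that of $\Theta$ is unchanged. Hence $\Theta$ is still a maximizer, and it takes the value $\xi$ at an observed point.

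The configurations so obtained form a nonempty open set, and the prescribed outcomes have positive probability. ∎
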